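\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{result}{Result}
\newtheorem*{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sumin}{\sum_{i=1}^n}
\newcommand{\sumjm}{\sum_{j=1}^m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[A sum form equation with test distributions]{A sum form functional equation tested on two or three distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the functional equation
\[
\sumin\sumjm f(p_iq_j)=\sumin f(p_i)\sumjm g_j(q_j),
\]
with $n\ge3$, $m\ge2$ fixed. The probability distribution $(p_1,\ldots,p_n)$ is arbitrary, but $(q_1,\ldots,q_m)$ runs only through a given set of nondegenerate distributions. The mapping $f$ is assumed continuous on $[0,1]$ and not affine near $0$. We give a necessary and sufficient condition for the set to force $f(p)=Cp^\alpha$, and thus to characterize the entropies of degree $\alpha$. One distribution never suffices, and almost every triple does. Some pairs suffice, but only countably many: their nonzero probabilities must be algebraic numbers generating a multiplicative group of rank exactly two. For $n\ge6$ we obtain corresponding results, which include the Shannon entropy, for an unspecified composition law.
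\end{abstract}

\maketitle

\section{Introduction}

Write $I=[0,1]$ and
\[
\Gamma_n=\{P=(p_1,\ldots,p_n)\in I^n:p_1+\dots+p_n=1\}.
\]
Throughout, $n\ge3$ and $m\ge2$ are fixed integers, $0^s=0$ and $0\log0=0$. A distribution $Q=(q_1,\ldots,q_m)\in\Gamma_m$ is called \emph{nondegenerate} if at least two of its entries are nonzero. Its power sum
\[
Z_Q(s)=\sumjm q_j^s\qquad(s\in\CC)
\]
is then an entire function with $Z_Q(1)=1$, and $Z_Q>0$, $Z_Q'<0$ on the real line. The entropy of degree $\alpha>0$ (see \cite{HC}) is
\begin{equation}
H^\alpha(Q)=\frac{Z_Q(\alpha)-1}{2^{1-\alpha}-1}\quad(\alpha\ne1),\qquad
H^1(Q)=-\sumjm q_j\log_2q_j .
\end{equation}
A mapping $f:I\to\RR$ is called \emph{admissible} if it is continuous on $I$ and is not affine on any interval $[0,\varepsilon]$, $\varepsilon>0$.

The entropies $H^\alpha$ are classically characterized through the equation
\begin{equation}\label{BN}
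\sumin\sumjm h(p_iq_j)=\sumin h(p_i)+\sumjm h(q_j)+\lambda\sumin h(p_i)\sumjm h(q_j),
\end{equation}
which goes back to \cite{CM} for $\lambda=0$ and to \cite{BN} for $\lambda\ne0$. Losonczi \cite{L} found its measurable solutions for fixed $n\ge3$, $m\ge2$, and Losonczi and Maksa \cite{LM} found all its solutions for fixed $n,m\ge3$. Nath and Singh \cite{NS} solved the more general equation
\begin{equation}\label{NS}
\sumin\sumjm h(p_iq_j)=\sumin h(p_i)+\sumjm k_j(q_j)+\lambda\sumin h(p_i)\sumjm k_j(q_j)
\end{equation}
for $\lambda\ne0$ and $n,m\ge3$; the open domain had been treated in \cite{KS}. The substitution
\begin{equation}\label{sub}
f(x)=x+\lambda h(x),\qquad g_j(x)=x+\lambda k_j(x)
\end{equation}
turns \eqref{NS} into
\begin{equation}\label{main}
\sumin\sumjm f(p_iq_j)=\sumin f(p_i)\sumjm g_j(q_j).
\end{equation}

In all these papers $Q$ ranges over the whole simplex or its interior. But the mappings $g_j$ occur only once in \eqref{main}. So the equation says, for each $Q$ separately, that adjoining an independent experiment with distribution $Q$ multiplies $\sum_i f(p_i)$ by some constant. We ask \emph{how many experiments $Q$, and which ones, are needed to single out the entropies of degree $\alpha$.}

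A \emph{test set} is a nonempty set $\TT\subset\Gamma_m$ of nondegenerate distributions. An equation holds \emph{on $\TT$} if it holds for all $P\in\Gamma_n$ and all $Q\in\TT$. We call $\TT$ \emph{determining} if every admissible $f$ which satisfies \eqref{main} on $\TT$, with some mappings $g_j:I\to\RR$, has the form
\begin{equation}\label{power}
f(p)=Cp^\alpha,\qquad C\ne0,\quad\alpha>0,\quad\alpha\ne1 .
\end{equation}
Such an $f$ satisfies \eqref{main} for all $Q\in\Gamma_m$, with $g_j(q)=q^\alpha$. The remark in section 4 explains the restriction to admissible mappings.

Theorem 2 gives a necessary and sufficient condition for a test set to be determining. Theorems 3 and 4 then show the following.
\begin{itemize}
\item A single distribution is never determining.
\item Determining pairs exist; one is $(\frac12,\frac12)$, $(\frac14,\frac34)$. But the nonzero entries of a determining pair are algebraic and generate a multiplicative group of rank exactly two. Hence there are only countably many such pairs.
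\item Almost every triple is determining.
\end{itemize}
Theorem 5 carries these results over to \eqref{BN} and \eqref{NS}. Theorem 6 treats, for $n\ge6$, the equation
\begin{equation}\label{law}
\sumin\sumjm f(p_iq_j)=\Phi_Q\Big(\sumin f(p_i)\Big),
\end{equation}
in which the mappings $\Phi_Q:\RR\to\RR$ are arbitrary.

The closest earlier work known to us is that of Bom and Bessa \cite{BB}. They consider \eqref{law}, for all $n$ at once, with two \emph{uniform} distributions $Q$ of multiplicatively independent sizes. They assume that $f$ is continuous, that $f(0)=f(1)=0$, and that $\sum_if(p_i)$ is unbounded above over all $n$ and $P$. They obtain the entropies of degree $0<\alpha\le1$, and they show that one uniform distribution is not enough. Their uniqueness theorem is a special case of Theorem 6. Theorem 3 shows that its success with two distributions is exceptional.

All the equations above lead to the auxiliary equation
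\begin{equation}\label{aux}
\sumjm f(pq_j)=c_Qf(p)+a_Qp+b_Q\qquad(p\in I).
\end{equation}
For uniform $Q$ it involves a single dilation of $f$, and the argument of \cite{BB} rests on this. For general $Q$ we use the transform method from the theory of mean periodic functions \cite{S}. The use of such methods to reduce a continuum of conditions to finitely many is familiar from Delsarte's two-radius theorem \cite{D}. Nonreal roots of power sums, and their study by Diophantine approximation, are familiar from the theory of complex dimensions \cite{LF}.

\section{Some preliminary results}

The proofs rely on three known results.

\begin{result}[\cite{LM}]
Let $k\ge3$, and let $\psi:I\to\RR$ satisfy $\sum_{i=1}^k\psi(p_i)=c$ on $\Gamma_k$. Then $\psi(p)=B(p)-B(1)/k+c/k$ with $B:\RR\to\RR$ additive. In particular, $\psi$ is affine if it is continuous.
\end{result}

\begin{result}[Kronecker; see {\cite[Chapter XXIII]{HW}}]
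Let the coordinates of $\omega\in\RR^d$ be linearly independent over the rationals, and let $V\subset\RR^d$ be open and nonempty. Then $t\omega\in V+2\pi\ZZ^d$ for some arbitrarily large real $t$.
\end{result}

\begin{result}
An entire function which is a quotient of two entire functions of finite order has finite order. An entire function of finite order which is bounded outside a vertical strip is constant.
\end{result}

The first part of Result 3 follows from Hadamard's factorization theorem, and the second from the theorems of Phragm\'en--Lindel\"of and Liouville; see \cite[Chapters V and VIII]{T}.

\section{The functional equation (\ref{aux})}

Put $e_\alpha(p)=p^\alpha$ for $\alpha>0$, $\alpha\ne1$, and $e_1(p)=p\log p$. Then $e_\alpha$ satisfies \eqref{aux} with $c_Q=Z_Q(\alpha)$, $b_Q=0$ and a suitable $a_Q$. The following is a converse.

\begin{theorem}
Let $\TT$ be a test set, and let an admissible mapping $f$ satisfy \eqref{aux} for every $Q\in\TT$, with real constants $a_Q,b_Q,c_Q$. Suppose that the system
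\begin{equation}\label{system}
Z_Q(s)=c_Q\qquad(Q\in\TT)
\end{equation}
has no nonreal solution with $\re s>0$. Then it has a solution $s=\alpha>0$, and
\begin{equation}\label{form}
f(p)=Ce_\alpha(p)+Dp+b\qquad(p\in I)
\end{equation}
for some real constants $C\ne0$, $D$, $b$.
\end{theorem}

\begin{proof}
Subtracting a constant from $f$ changes only $b_Q$. So we may assume that $f(0)=0$, and then $p=0$ gives $b_Q=0$. For continuous $w:I\to\RR$ put
\[
\widehat w(s)=\int_0^1w(x)x^{-s-1}\,dx,\qquad
E_{Q,w}(s)=\sum_{q_j>0}\int_{q_j}^1w(x)\Big(\frac{q_j}{x}\Big)^s\frac{dx}{x}.
\]
The first function is holomorphic for $\re s<0$, and the second is entire of finite order. Multiplying \eqref{aux} by $p^{-s-1}$ and integrating, we get
\begin{equation}\label{mellin}
(Z_Q(s)-c_Q)\widehat f(s)=E_{Q,f}(s)+\frac{a_Q}{1-s}\qquad(Q\in\TT).
\end{equation}
Thus $\widehat f$ extends meromorphically to $\CC$. It has no pole on the imaginary axis, because for real $t$
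\[
|\varepsilon\widehat f(-\varepsilon+\ii t)|\le\int_0^1|f(y^{1/\varepsilon})|\,dy\to0\qquad(\varepsilon\downarrow0).
\]
By \eqref{mellin}, every pole other than $1$ solves \eqref{system}. By hypothesis, it is therefore real and positive.

Since $Z_Q'<0$ on $\RR$, the system \eqref{system} has at most one positive solution $\alpha$, and this is a simple zero of each $Z_Q-c_Q$. If there is no such solution, $\widehat f$ has at most a simple pole at $1$. If $\alpha\ne1$, it has at most simple poles at $\alpha$ and $1$. If $\alpha=1$, it has at most a double pole at $1$.

The transforms of $p^\beta$ $(\beta>0)$ and $p\log p$ are $1/(\beta-s)$ and $-1/(1-s)^2$, and $\widehat f$ is real on the real axis. Hence there are real $C,D$ such that
\[
w(p)=f(p)-Ce_\alpha(p)-Dp
\]
has an entire transform. Here the term $Ce_\alpha$ is omitted if \eqref{system} has no positive solution.

The mapping $w$ satisfies \eqref{aux} with the same $c_Q$, with $b_Q=0$, and with a new $a_Q$. Since $\widehat w$ is entire, \eqref{mellin} applied to $w$ shows that the new $a_Q$ is zero. So
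\begin{equation}\label{w}
\sumjm w(pq_j)=c_Qw(p),\qquad \widehat w=\frac{E_{Q,w}}{Z_Q-c_Q}.
\end{equation}
Fix $Q\in\TT$, let $q<1$ be its largest entry, and put
\[
W(s)=q^s\widehat w(s)-\int_q^1w(x)\Big(\frac qx\Big)^s\frac{dx}x .
\]
By Result 3, $W$ is entire of finite order. Let $M=\max|w|$ and $\sigma=\re s$. For $\sigma<0$,
\begin{equation}\label{left}
W(s)=\int_0^qw(x)\Big(\frac qx\Big)^s\frac{dx}x,\qquad |W(s)|\le\frac M{|\sigma|}.
\end{equation}
As $\sigma\to+\infty$, $q^{-s}Z_Q(s)$ tends uniformly to the number of entries equal to $q$, while $|q^{-s}c_Q|$ is zero or tends to infinity. So $|q^{-s}(Z_Q(s)-c_Q)|\ge\frac12$ for large $\sigma$. As $|E_{Q,w}(s)|\le mM/\sigma$, we obtain $|W(s)|\le(2m+1)M/\sigma$ for large $\sigma$. By Result 3, $W$ is constant, and the constant is $0$.

Taking $s=-1,-2,\ldots$ in \eqref{left}, we see that all moments of $w$ on $[0,q]$ vanish. Hence $w=0$ on $[0,q]$. Since $f$ is admissible, the term $Ce_\alpha$ must be present, with $C\ne0$. Thus $c_Q=Z_Q(\alpha)>0$. The left side of the first equation in \eqref{w} vanishes for all $p\in I$, so $w=0$ on $I$.
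\end{proof}

\section{The functional equation (\ref{main}) on a test set}

We can now decide which test sets are determining.

\begin{theorem}
A test set $\TT$ is determining if and only if both of the following conditions hold.
\begin{itemize}
\item[(A)] There is no nonreal $s$ with $\re s>0$ such that $Z_Q(s)$ is real for all $Q\in\TT$.
\item[(B)] There is no $\alpha>0$ such that $H^\alpha$ is constant on $\TT$.
\end{itemize}
If either condition fails, then \eqref{main} has an admissible solution on $\TT$ which is not of the form \eqref{power} and has $g_1=\dots=g_m=f$.
\end{theorem}

\begin{proof}
Write $c_Q=\sum_jg_j(q_j)$. Suppose first that $f$ has the form \eqref{form} and that $c_Q=Z_Q(\alpha)$. Substitution shows that \eqref{main} holds for this $Q$ and all $P\in\Gamma_n$ exactly when
\begin{align}
D+nmb&=Z_Q(\alpha)(D+nb)&&\text{if }\alpha\ne1,\label{c1}\\
C\sumjm q_j\log q_j+n(m-1)b&=0&&\text{if }\alpha=1.\label{c2}
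\end{align}

Assume (A) and (B), and let $f$ be an admissible solution on $\TT$. Result 1, applied to $\sum_jf(pq_j)-c_Qf(p)$, gives \eqref{aux}. By (A), Theorem 1 applies. So $f$ has the form \eqref{form}, and $c_Q=Z_Q(\alpha)$ on $\TT$. If $\alpha=1$, then \eqref{c2} makes $H^1$ constant on $\TT$, contrary to (B). Hence $\alpha\ne1$. By (B), equation \eqref{c1} holds for two different values of $Z_Q(\alpha)$. Therefore $D+nb=D+nmb=0$, that is, $D=b=0$.

For the converse we distinguish three cases, and take $g_j=f$ in each.

\smallskip
Case 1. \emph{Condition \textup{(A)} fails at $s=\sigma+\ii t$.}

Let $f(p)=\re p^s$, so that $f(0)=0$ and $f(p)=p^\sigma\cos(t\log p)$ for $p>0$. This mapping is continuous and changes sign infinitely often near $0$. So it is admissible and is not even of the form \eqref{form}. For $Q\in\TT$ the number $Z_Q(s)$ is real, and hence
\[
\sumin\sumjm f(p_iq_j)=\re\Big(Z_Q(s)\sumin p_i^s\Big)=\sumin f(p_i)\sumjm f(q_j).
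\]

\smallskip
Case 2. \emph{Condition \textup{(B)} fails at $\alpha\ne1$.}

Now $Z_Q(\alpha)$ has a constant value $c>0$ on $\TT$, and \eqref{c1} is a single homogeneous linear equation for $(D,b)$. Take a nonzero solution so small that $C=1-(D+mb)/c$ is not zero. The mapping \eqref{form} then has $\sum_jf(q_j)=c$ and solves \eqref{main} on $\TT$. It is not of the form \eqref{power}.

\smallskip
Case 3. \emph{Condition \textup{(B)} fails at $\alpha=1$.}

Now $\sum_jq_j\log q_j$ has a constant value $\kappa$ on $\TT$. In \eqref{form} take
\[
\alpha=1,\qquad C=1,\qquad b=-\frac{\kappa}{n(m-1)},\qquad D=1-\kappa-mb.
\]
Then $\sum_jf(q_j)=1$ and \eqref{c2} holds, so $f$ is a solution of the required kind.
\end{proof}

\begin{remark}
For a countable test set, continuity cannot be weakened to measurability. Let $G$ be the multiplicative group generated by the nonzero entries of its members. Put $f(p)=p^2$ on $G\cap I$ and $f(p)=0$ elsewhere. Then \eqref{main} holds on $\TT$ with $g_j=f$.

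The other half of admissibility excludes only trivial solutions. Let a continuous solution $f$ agree with an affine mapping $f_0$ on $[0,\varepsilon]$, and put $w=f-f_0$. Then $\sum_jw(pq_j)-c_Qw(p)$ is affine and vanishes near $0$, so it vanishes on $I$. If $c_Q\ne0$, it follows that $w=0$ on $I\cap[0,\varepsilon/\max_jq_j]$, and by iteration on $I$. So either $f$ is affine on $I$, or both sides of \eqref{main} vanish identically on $\TT$.
\end{remark}

\section{The functional equation (\ref{main}) with two test distributions}

For a pair of distributions, condition (A) has strong arithmetic consequences.

\begin{theorem}
\textup{(i)} No test set with one element satisfies \textup{(A)}.

\textup{(ii)} If a test set $\{Q,R\}$ satisfies \textup{(A)}, and in particular if it is determining, then the nonzero entries of $Q$ and $R$ are algebraic numbers and generate a multiplicative group of rank exactly two.

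\textup{(iii)} For every $m\ge2$ the set of determining pairs is countably infinite.
\end{theorem}

\begin{proof}
Let $\{Q,R\}$ satisfy (A), where $R=(r_1,\ldots,r_m)$ and, for the moment, $R=Q$ is allowed. The group generated by the nonzero entries is free abelian of some rank $d\ge1$. Take a basis $\gamma_1,\ldots,\gamma_d$ and put $\omega=(\log\gamma_1,\ldots,\log\gamma_d)$. The coordinates of $\omega$ are linearly independent over the rationals.

Let $\ip{\cdot}{\cdot}$ be the standard bilinear form. Write the nonzero entries as $q_j=e^{\ip{u_j}\omega}$ and $r_j=e^{\ip{v_j}\omega}$. The vectors $u_j,v_j\in\ZZ^d$ together generate $\ZZ^d$. For $z\in\CC^d$ put
\[
\varphi(z)=\sum_{q_j>0}e^{\ip{u_j}z},\qquad \psi(z)=\sum_{r_j>0}e^{\ip{v_j}z}.
\]
If $t\in\RR$ and $\theta\in\RR^d$ satisfy $t\omega-\theta\in2\pi\ZZ^d$, then for all $s\in\CC$
\begin{equation}\label{shift}
Z_Q(s+\ii t)=\varphi(s\omega+\ii\theta),\qquad Z_R(s+\ii t)=\psi(s\omega+\ii\theta).
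\end{equation}
Let $\partial=\ip\omega\nabla$ be the derivative in the direction $\omega$. For real $\sigma$ we have $\partial\varphi(\sigma\omega)=Z_Q'(\sigma)<0$, and likewise $\partial\psi(\sigma\omega)<0$. We shall study the vector-valued function
\[
N=(\partial\psi)\nabla\varphi-(\partial\varphi)\nabla\psi .
\]
It satisfies $\ip N\omega=0$, and it vanishes wherever $\nabla\varphi$ and $\nabla\psi$ are linearly dependent.

\smallskip
Step 1. \emph{Every neighbourhood of $\omega$ in $\CC^d$ contains a point where $\varphi=1$ and $\psi\ne1$. Moreover, $N$ does not vanish identically.}

By Result 2 there are $t_\nu\to\infty$ and $\theta_\nu\to0$ with $t_\nu\omega-\theta_\nu\in2\pi\ZZ^d$. The functions $s\mapsto\varphi(s\omega+\ii\theta_\nu)-1$ converge locally uniformly to $Z_Q(s)-1$, which has a simple zero at $1$. By Hurwitz's theorem they have zeros $s_\nu\to1$. The points $z_\nu=s_\nu\omega+\ii\theta_\nu$ tend to $\omega$, and $\varphi(z_\nu)=1$. For large $\nu$ the number $s_\nu+\ii t_\nu$ is nonreal and has positive real part. So \eqref{shift} and (A) give $\psi(z_\nu)\ne1$. In particular $R\ne Q$, which proves (i).

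Near $\omega$, the set $\{\varphi=1\}$ is a connected complex manifold, since $\partial\varphi(\omega)\ne0$. If $N$ vanished identically, $\nabla\psi$ would be a multiple of $\nabla\varphi$ at each point near $\omega$. Then $\psi$ would equal $\psi(\omega)=1$ on this manifold, which we have just excluded.

\smallskip
Step 2. \emph{If $0<\sigma_1<\sigma_2$, then $N(\sigma_1\omega)$ and $N(\sigma_2\omega)$ are linearly dependent.}

For $\sigma\in[\sigma_1,\sigma_2]$, $\tau\in\RR$ and $\theta\in\RR^d$, consider the equation
\[
\im\varphi\big((\sigma+\ii\tau)\omega+\ii\theta\big)=0 .
\]
It holds at $\tau=0$, $\theta=0$. There, the left side has $\tau$-derivative $\partial\varphi(\sigma\omega)\ne0$ and $\theta$-gradient $\nabla\varphi(\sigma\omega)$. By the implicit function theorem and compactness, the equation has a smooth solution $\tau=\tau_Q(\sigma,\theta)$ on $[\sigma_1,\sigma_2]\times U$, where $U$ is a small open ball about $0$. This solution satisfies
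\[
|\tau_Q|<1,\qquad\tau_Q(\sigma,0)=0,\qquad
\nabla_\theta\tau_Q(\sigma,0)=-\frac{\nabla\varphi(\sigma\omega)}{\partial\varphi(\sigma\omega)}.
\]
Define $\tau_R$ in the same way from $\psi$, shrinking $U$ if necessary, and put $\delta=\tau_R-\tau_Q$. Then
\[
\delta(\sigma,0)=0,\qquad\nabla_\theta\delta(\sigma,0)=\frac{N(\sigma\omega)}{Z_Q'(\sigma)Z_R'(\sigma)},
\]
and the denominator is positive.

Suppose that the two vectors are independent. Choose $\eta\in\RR^d$ with
\[
\ip{N(\sigma_1\omega)}\eta<0<\ip{N(\sigma_2\omega)}\eta .
\]
The open set
\[
V=\{\theta\in U:\delta(\sigma_1,\theta)<0<\delta(\sigma_2,\theta)\}
\]
contains $\varepsilon\eta$ for small $\varepsilon>0$. By Result 2 there are $t>1$ and $\theta\in V$ with $t\omega-\theta\in2\pi\ZZ^d$. By the intermediate value theorem, $\tau_Q(\sigma,\theta)$ and $\tau_R(\sigma,\theta)$ have a common value $\tau$ for some $\sigma\in(\sigma_1,\sigma_2)$. By \eqref{shift}, both $Z_Q$ and $Z_R$ are real at $\sigma+\ii(\tau+t)$. As $\tau+t>0$, this contradicts (A).

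\smallskip
Step 3. \emph{The rank $d$ equals $2$.}

By Step 2 there is a nonzero $\ell\in\RR^d$ with $N(\sigma\omega)\in\RR\ell$ for all $\sigma>0$. Let $\eta\in\RR^d$ be orthogonal to $\ell$. Then $\ip{N(z)}\eta$ is a finite linear combination of the functions $e^{\ip uz}$, $u\in\ZZ^d$, and it vanishes at $z=\sigma\omega$ for all $\sigma>0$. The numbers $\ip u\omega$ are distinct for distinct $u$, so all its coefficients vanish. Hence
\[
N(x)\in\RR\ell\qquad\text{for all }x\in\RR^d .
\]
By Step 1 and analyticity, $N\ne0$ on a dense open subset of $\RR^d$. Since $\ip N\omega=0$, we get $\ip\ell\omega=0$. Consequently the line $\RR\ell$ contains no nonzero rational vector.

Let $X$ be the set of those $x\in\RR^d$ for which $N(x)\ne0$ and $e^{x_1},\ldots,e^{x_d}$ are rational. It is dense in $\RR^d$. For $x\in X$, the vectors $\nabla\varphi(x)$ and $\nabla\psi(x)$ are rational and linearly independent, and the plane $\Pi_x$ which they span contains $\ell$. Two different planes $\Pi_x$ would intersect exactly in $\RR\ell$. This is impossible, because an intersection of subspaces spanned by rational vectors is again spanned by rational vectors. So all the $\Pi_x$ coincide with one plane $\Pi$. By continuity, $\nabla\varphi(x)$ and $\nabla\psi(x)$ lie in $\Pi$ for all $x\in\RR^d$.

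If $\eta\in\RR^d$ is orthogonal to $\Pi$, the derivative of $\varphi+\psi$ in the direction $\eta$ therefore vanishes on $\RR^d$. Differentiating once more in this direction at $x=0$, we obtain
\[
\sum_j\ip{u_j}\eta^2+\sum_j\ip{v_j}\eta^2=0 .
\]
The $u_j,v_j$ generate $\ZZ^d$, so $\eta=0$. Thus $\Pi=\RR^d$ and $d=2$.

\smallskip
Step 4. \emph{The entries are algebraic.}

Now $\{\varphi=1\}$ is a smooth complex curve near $\omega$. By Step 1, the restriction of $\psi-1$ to this curve has an isolated zero at $\omega$. So $\omega$ is an isolated solution of $\varphi=\psi=1$. Pass to the variables $e^{z_1},e^{z_2}$ and clear denominators. Then $(\gamma_1,\gamma_2)$ is an isolated complex solution of two polynomial equations with integer coefficients. The isolated solutions are the zero-dimensional components of the solution set. They are finite in number and are permuted by the field automorphisms of $\CC$. Hence $\gamma_1$ and $\gamma_2$ are algebraic, and (ii) follows.

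\smallskip
Step 5. \emph{There are infinitely many determining pairs.}

For an integer $k\ge2$ put $K=m^k-m+1$ and
\begin{equation}\label{pairs}
Q=\Big(\frac1m,\ldots,\frac1m\Big),\qquad
R=\Big(\frac1{m^k},\ldots,\frac1{m^k},\frac K{m^k}\Big).
\end{equation}
Then $Z_Q(s)=m^{1-s}$ and $Z_R(s)=m^{-ks}(m-1+K^s)$. If both are real, so are $m^s$ and $K^s$. Thus $(\im s)\log m$ and $(\im s)\log K$ lie in $\pi\ZZ$. The integers $m,K>1$ are coprime, so $\im s=0$. This proves (A). Condition (B) holds because the uniform distribution is the only maximum point of each $H^\alpha$. By Theorem 2 the pair is determining. Together with (ii), this proves (iii).
\end{proof}

\begin{remark}
The conditions in (ii) are not sufficient, and we do not claim a list of all determining pairs. By \eqref{pairs}, $Q=(\frac13,\frac13,\frac13)$ forms a determining pair with $(\frac19,\frac19,\frac79)$. It does not form one with $R=(\frac15,\frac15,\frac35)$, since $3^s=-2$ gives $Z_Q(s)=-\frac32$ and $Z_R(s)=0$.
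\end{remark}

\section{The functional equation (\ref{main}) with three test distributions}

Below, ``almost every'' refers to Lebesgue measure on $\Gamma_m$ and its powers. Part (ii) of the next theorem shows that the third distribution is needed only because the degree is not known in advance.

\begin{theorem}
Let $Q\in\Gamma_m$ be nondegenerate.

\textup{(i)} For almost every $(R,S)\in\Gamma_m^2$ the set $\{Q,R,S\}$ is determining. Almost every triple in $\Gamma_m^3$ is determining and has no determining proper subset.

\textup{(ii)} Let $c\in\RR$ be given. For almost every $R\in\Gamma_m$, each admissible solution of \eqref{main} on $\{Q,R\}$ with $\sum_jg_j(q_j)=c$ has the form \eqref{power}.

\textup{(iii)} For every $k\ge1$, the $k$-tuples of nondegenerate distributions which are not determining are dense in $\Gamma_m^k$.
\end{theorem}

\begin{proof}
We first show that, for fixed $\alpha>0$ and fixed nonreal $s=\sigma+\ii t$ with $\sigma>0$,
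\begin{equation}\label{null}
H^\alpha(R)\ne H^\alpha(Q)\quad\text{and}\quad Z_R(s)\notin\RR\qquad\text{for almost every }R.
\end{equation}
Both $H^\alpha(R)$ and $\im Z_R(s)$ are continuous on $\Gamma_m$ and real analytic in its interior, and the first is not constant. So it suffices to show that the second does not vanish identically. If it did, then $y(x)=x^\sigma\sin(t\log x)$ would satisfy $y(x)+y(1-x)=0$ on $(0,1)$. The zeros of $y$ accumulate at $0$, so they would also accumulate at $1$. They do not, and \eqref{null} follows.

\smallskip
(i) Let $L$ be the set of nonreal $s$ with $\re s>0$ and $Z_Q(s)\in\RR$. Away from the countably many zeros of $Z_Q'$, the function $Z_Q$ is locally invertible. So $L$ is the union of a countable set and countably many open analytic arcs. Choose a point on each arc. By \eqref{null}, for almost every $R$ the function $\im Z_R$ is nonzero at all these points, and $H^1(R)\ne H^1(Q)$.

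Fix such an $R$. Along each arc, $\im Z_R$ is analytic and not identically zero. Hence $L_R=\{s\in L:Z_R(s)\in\RR\}$ is countable. Also $Z_R-Z_Q$ is not identically zero, so $A_R=\{\alpha>0:H^\alpha(R)=H^\alpha(Q)\}$ is countable. By \eqref{null} again, almost every $S$ has $Z_S(s)\notin\RR$ for all $s\in L_R$, and $H^\alpha(S)\ne H^\alpha(Q)$ for all $\alpha\in A_R$. For these $S$, the set $\{Q,R,S\}$ satisfies (A) and (B).

The triples violating (A) or (B) form a countable union of projections of compact sets, hence a Borel set. So Fubini's theorem and Theorem 2 give (i), except for the assertion about proper subsets. That assertion follows from Theorem 3.

\smallskip
(ii) The equation $Z_Q(s)=c$ has countably many roots, and at most one positive root $\alpha$. By \eqref{null}, almost every $R$ has $Z_R(s)\notin\RR$ at all the nonreal roots with $\re s>0$, and has $H^\alpha(R)\ne H^\alpha(Q)$ if $\alpha$ exists. For such $R$, Theorem 1 applies to every admissible solution with $c_Q=c$. Equations \eqref{c1} and \eqref{c2} then give \eqref{power}, as in the proof of Theorem 2.

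\smallskip
(iii) Let $U_1,\ldots,U_k$ be nonempty open subsets of $\Gamma_m$. In each of them choose a distribution with positive entries and a strictly largest entry. Take $\sigma>0$ so large that, in each chosen distribution, the $\sigma$-th power of the largest entry exceeds the sum of the $\sigma$-th powers of the others. This inequality, and the positivity of the entries, persist on small convex open neighbourhoods $U_\nu'\subset U_\nu$.

For large $t$, the function $R\mapsto\sin(t\log\max_jr_j)$ takes both values $\pm1$ on every $U_\nu'$. So $\im Z_R(\sigma+\ii t)$ takes both signs on $U'_\nu$, and vanishes at some $R_\nu\in U_\nu'$. The set $\{R_1,\ldots,R_k\}$ violates (A).
\end{proof}

\section{The functional equations (\ref{BN}) and (\ref{NS})}

We return to the equations of information theory from which we started.

\begin{theorem}
Let $\lambda\ne0$ and let $\TT$ be a determining test set. An admissible mapping $h$ and mappings $k_j:I\to\RR$ satisfy \eqref{NS} on $\TT$ if and only if
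\begin{equation}\label{hk}
h(p)=\frac{Cp^\alpha-p}\lambda,\qquad\sumjm k_j(q_j)=\frac{Z_Q(\alpha)-1}\lambda\quad(Q\in\TT)
\end{equation}
for some $C\ne0$ and $\alpha>0$, $\alpha\ne1$. The admissible solutions of \eqref{BN} on $\TT$ are the mappings $h$ in \eqref{hk} with $C=1$; for them, $\sum_ih(p_i)$ is a nonzero multiple of $H^\alpha(P)$. On a test set which is not determining, both equations have further admissible solutions.
\end{theorem}

\begin{proof}
The substitution \eqref{sub} preserves admissibility and makes \eqref{NS} equivalent to \eqref{main} for each $P$ and $Q$. Equation \eqref{BN} corresponds to $g_j=f$. A mapping \eqref{power} satisfies \eqref{main} on $\TT$ exactly when $\sum_jg_j(q_j)=Z_Q(\alpha)$ on $\TT$, and this gives \eqref{hk}. For $g_j=f$ the condition reads $CZ_Q(\alpha)=Z_Q(\alpha)$, that is, $C=1$. The last assertion follows from the last assertion of Theorem 2.
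\end{proof}

For example, for admissible $h$ and $\lambda\ne0$ it is enough to require \eqref{BN} for $P\in\Gamma_3$ and the two coins $(\frac12,\frac12)$ and $(\frac14,\frac34)$. Three coins chosen independently and uniformly at random are almost surely enough. Two coins are never enough if one of them has a transcendental bias.

\section{The functional equation (\ref{law})}

When the composition law is left unspecified, only condition (A) remains.

\begin{theorem}
Let $n\ge6$ and let $\TT$ be a test set. The following are equivalent.

\textup{(i)} Every admissible $f$ which satisfies \eqref{law} on $\TT$, with some mappings $\Phi_Q$, has the form \eqref{form} for some $\alpha>0$.

\textup{(ii)} The set $\TT$ satisfies \textup{(A)}.

\noindent
Consequently \textup{(i)} holds for no single distribution, for a countably infinite set of pairs, and for almost every triple.
\end{theorem}

\begin{proof}
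If (A) fails, Case 1 in the proof of Theorem 2 shows that (i) fails. Now assume (A), let $f$ be an admissible solution, and fix $Q\in\TT$. Put $F(P)=\sum_if(p_i)$ and $\Phi=\Phi_Q$. We show that $\Phi$ is affine on $F(\Gamma_n)$ by varying two blocks of $P$ independently. This device is also used in \cite[Lemma IV.3]{BB}, with blocks of unbounded length.

Since $\Gamma_n$ is compact and both $F$ and $\Phi\circ F$ are continuous, $\Phi$ is continuous on $F(\Gamma_n)$. For $0<a\le1$ let
\[
J(a)=\{f(ax_1)+f(ax_2)+f(ax_3):(x_1,x_2,x_3)\in\Gamma_3\}.
\]
This is a compact interval whose end points depend continuously on $a$. It has positive length, for otherwise Result 1 would make $f$ affine on $[0,a]$.

Let $P\in\Gamma_n$ have positive entries. Put $a=p_1+p_2+p_3$, $a'=p_4+p_5+p_6$ and $\rho=\sum_{i>6}f(p_i)$. The interval
\[
K(P)=J(a)+J(a')+\rho
\]
contains $F(P)$ and lies in $F(\Gamma_n)$. For each $x\in J(a)$ choose a triple with sum $a$ which realizes the value $x$, and do the same for each $y\in J(a')$. Insert these triples in the first six places of $P$. The left side of \eqref{law} is a sum over $i$, so
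\[
\Phi(x+y+\rho)=\xi(x)+\eta(y)\qquad(x\in J(a),\ y\in J(a'))
\]
for some mappings $\xi,\eta$. Compare the points $(x+\varepsilon,y)$ and $(x,y-\varepsilon)$ with the points $(x,y)$ and $(x+\varepsilon,y-\varepsilon)$. Whenever all four lie in $J(a)\times J(a')$, we get
\[
\Phi(v+\varepsilon)+\Phi(v-\varepsilon)=2\Phi(v),\qquad v=x+y+\rho .
\]
Every interior point of $K(P)$ arises from interior points $x$ and $y$. So $\Phi$ satisfies Jensen's equation near each such point. Being continuous, it is affine on $K(P)$.

If $P'$ is close to $P$, then $K(P)\cap K(P')$ has positive length. So the affine function which represents $\Phi$ on $K(P)$ is locally independent of $P$. The interior of $\Gamma_n$ is connected. Hence $\Phi(F(P))=c_QF(P)+d_Q$ there, with constants $c_Q,d_Q$, and by continuity this holds on all of $\Gamma_n$. Result 1 now gives \eqref{aux} for every $Q\in\TT$, and Theorem 1 gives \eqref{form}. The last assertion follows from Theorems 2, 3 and 4.
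\end{proof}

If $f(0)=f(1)=0$ in \eqref{form}, then $\sum_if(p_i)$ is a nonzero multiple of $H^\alpha(P)$; the case $\alpha=1$ is the Shannon entropy. Two uniform distributions of multiplicatively independent sizes, padded with zeros, satisfy (A). A continuous $f$ with $f(0)=0$ and with unbounded sums $\sum_if(p_i)$ is admissible, since otherwise $|f(p)|/p$ would be bounded. So Theorem 6 contains the uniqueness statement of \cite[Theorem III.2]{BB}. It also covers the degrees $\alpha>1$ and uses only one value of $n$.

The restriction $n\ge6$ served only to prove that the $\Phi_Q$ are affine. If they are assumed affine, as in \eqref{BN} and \eqref{NS} with $\lambda=0$, then Theorem 6 holds for every $n\ge3$.

\end{document}
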